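# Directional Inference from False Discovery Proportion Bounds under Sensitivity Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A closed sensitivity analysis can certify that at most $v$ of $K$ outcomes are unaffected by a treatment, allowing for hidden bias, without rejecting the null hypothesis for any one outcome. We ask what such a finding says about the directions of the effects. It need not support the observed directions: $v/K$ can be arbitrarily small while every observed direction is wrong. We show that $v$ is instead the Vapnik–Chervonenkis dimension of a sensitivity set for the vector of signs. This leads to an exact threshold at one half. If $v<\lfloor K/2\rfloor$, one can always list directions of which at least two are certified correct, and a positive fraction are certified if $v/K\le\delta<1/2$. At $v=\lfloor K/2\rfloor$, for every sensitivity parameter $\Gamma>1$, there are matched studies in which no valid test can establish two correct directions for any list. Finally, once a follow-up study determines the directions of $n$ randomly chosen outcomes, one convex program assigns directions to all the others with expected error proportion at most $v/(n+1)$. The resulting number of errors is optimal within a factor of four, even among adaptive follow-up designs.

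## 1 Introduction

An investigator who learns that a treatment affects several outcomes will want to know whether it raises or lowers them. When a single hypothesis is rejected, it is customary to report the direction of the observed association. Hidden bias does not disturb this custom, since a bias too weak to remove an association is also too weak to reverse it.

Lin and Fogarty (2025) recently introduced a different kind of finding. They combine the closed testing bounds of Goeman and Solari (2011) with the minimax sensitivity analysis of Fogarty and Small (2016) to bound the false discovery proportion (FDP) in every set of outcomes at once. A typical conclusion is that at least half of the outcomes in a set are affected. Their gain over separate sensitivity analyses comes largely from non-consonant rejections: hidden bias can explain each association, but no single pattern of bias explains many of them together. Such a rejection names no outcome, and it is unclear which directions it supports.

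Without hidden bias, and with independent statistics satisfying a monotone likelihood ratio condition, the observed directions may be attached to the results of closed testing at no cost. Shaffer (1980) and Finner (1999) proved this for individual rejections, and Heller and Solari (2024) for simultaneous FDP bounds. Within sensitivity analysis, Cohen et al. (2020) test directions specified in advance, and Rosenbaum (2016) searches over contrasts of outcomes. Recent work gains power by sample splitting (Bekerman et al., 2026) or lets confounding differ among outcomes (Frazier et al., 2026). To our knowledge, the directional content of an FDP bound under hidden bias has not been studied.

In this work we study that content under Rosenbaum's model. We show that the observed directions can all be wrong, and we replace them with a sensitivity set of plausible sign patterns. The bound of Lin and Fogarty on the total number of unaffected outcomes equals the Vapnik–Chervonenkis (VC) dimension of this set (Theorem 1). We then find exactly when the bound guarantees more than one correct direction (Theorems 2 and 3), and how large a follow-up study must be to recover most directions (Theorem 4).

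The link with VC dimension comes from convexity. The orthants met by a convex set form a *lopsided* family (Lawrence, 1983; Bandelt et al., 2006), and plausible sign patterns have the same structure. Exactness of the threshold requires two new constructions. One is a convex set whose points have at most $\lfloor K/2\rfloor$ zero coordinates, but which comes within one sign change of every orthant. The other turns any such set into a collection of matched studies that no amount of data can distinguish.

### 1.1 Motivating example: two adverse outcomes

Consider 2,200 matched pairs and two binary outcomes, each recording an adverse condition.

| Treated-minus-control difference | $(1,1)$ | $(-1,-1)$ | $(0,-1)$ |
|---|---|---|---|
| Number of pairs | 1200 | 600 | 400 |

Both conditions are more common under treatment, with McNemar deviates 14.1 and 4.3. At $\Gamma=2$ and $\alpha=0.05$, neither null hypothesis is rejected but their intersection is; see Section A. It is tempting to conclude that the treatment causes at least one of the conditions.

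Yet these are the expected counts in a population where the treatment harms nobody. In 1,800 pairs, one member has both conditions and the other has neither, regardless of treatment, and the first member is treated with probability $2/3$. In the other 400 pairs, the treatment prevents the second condition in both members and has no other effect. The rejection is correct, but its natural reading is false.

Section 2 gives notation, and Section 3 develops sensitivity sets for sign patterns. Section 4 establishes the threshold at one half, and Section 5 treats follow-up studies. Proofs are in the Supplementary Material.

## 2 Sensitivity models with directional hypotheses

### 2.1 Potential outcomes and directional calls

There are $B$ matched sets $\mathcal M_1,\dots,\mathcal M_B$, each with one treated unit. Unit $i$ has treatment indicator $Z_i$, potential outcomes $r_{Tik}$ and $r_{Cik}$, and observed outcome $R_{ik}$, for $k\in[K]=\{1,\dots,K\}$. For $s\in\{\pm1\}$ define
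$$
H_k^s:\quad s(r_{Tik}-r_{Cik})\le0\quad\text{for all } i .
$$
Fisher's sharp null is $H_k=H_k^+\cap H_k^-$.

A *call* of direction $s$ for outcome $k$ is *false* if $H_k^s$ holds, and *true* otherwise. With an additive effect $\tau_k$, the call is true exactly when $s\tau_k>0$. For $\mathcal R\subseteq[K]$ and a list of calls $\mathbf s\in\{\pm1\}^K$, let $V(\mathcal R,\mathbf s)$ be the number of false calls in $\mathcal R$.

Under Rosenbaum's (2002) model, assignments are independent across sets, and unit $i$ is treated with probability $\varrho_i$. The vector $\varrho$ lies in the polytope
$$
\mathcal P_\Gamma=\Big\{\varrho\ge0:\ \sum_{i\in\mathcal M_b}\varrho_i=1,\ \ \varrho_i\le\Gamma\varrho_j\ \text{ for all } b\text{ and } i,j\in\mathcal M_b\Big\}.
$$
The true configuration is denoted by $\varrho_0$.

### 2.2 The closed sensitivity analysis

Let $q_{ik}$ be scores computed from the observed values of outcome $k$, and let $t_k=\sum_iZ_iq_{ik}$. Put
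$$
\mu_{k,\varrho}=\sum_i\varrho_iq_{ik},\qquad
\sigma^2_{k,\varrho}=\sum_b\Big\{\sum_{i\in\mathcal M_b}\varrho_iq_{ik}^2-\Big(\sum_{i\in\mathcal M_b}\varrho_iq_{ik}\Big)^2\Big\},\qquad
z_k(\varrho)=\frac{t_k-\mu_{k,\varrho}}{\sigma_{k,\varrho}} .
$$
We assume that each outcome's scores vary within some matched set, so that $\sigma_{k,\varrho}>0$. The *observed direction* $\hat s_k$ is the sign of $z_k$ at the uniform configuration. We take $\operatorname{sign}(0)=+1$.

Let $c_j=\Phi^{-1}\{1-\alpha/(2j)\}$ for $j\ge1$, and let $c_0=0$. The local test of Lin and Fogarty (2025) *retains* $\mathcal J\subseteq[K]$ if some $\varrho\in\mathcal P_\Gamma$ has $|z_k(\varrho)|<c_{|\mathcal J|}$ for all $k\in\mathcal J$. Their upper bound on the number of unaffected outcomes in $\mathcal R$ is
$$
v_\Gamma^*(\mathcal R)=\max\{|\mathcal J\cap\mathcal R|:\ \mathcal J\text{ is retained}\}.
$$
We write $h=v^*_\Gamma([K])$.

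Some results concern independent and identically distributed (i.i.d.) pairs, with treated-minus-control differences $D_b\in\mathbb R^K$. In that setting the treated unit has score $Q_{bk}=\psi_k(D_{bk})$ and the control has score $-Q_{bk}$, for odd nondecreasing functions $\psi_k$. *Mean-difference scores* take $\psi_k(x)=x$. Limits are as $B\to\infty$ with $K$ fixed, and *eventually* means almost surely for all large $B$.

## 3 Sensitivity sets for the directions of effects

### 3.1 A naive approach: reporting the observed directions

One might hope that $v_\Gamma^*(\mathcal R)$ also bounds $V(\mathcal R,\hat{\mathbf s})$. This fails even for equicorrelated normal outcomes with additive effects. Let
$$
r_{Cik}=\sqrt\eta\,f_i+\sqrt{1-\eta}\,\xi_{ik},\qquad r_{Tik}=r_{Cik}+\tau_k,\tag{1}
$$
where the $f_i$ and $\xi_{ik}$ are independent standard normal variables. In each pair, the unit with the larger $f_i$ is treated with probability $\Gamma_0/(1+\Gamma_0)$.

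**Proposition 1.** *Fix $\eta,\epsilon\in(0,1)$ and $\Gamma\ge\Gamma_0>1$. For every sufficiently large $K$ there are effects $\tau_1,\dots,\tau_K$ in (1) such that, with mean-difference scores, eventually*
$$
v^*_\Gamma([K])\le\epsilon K\qquad\text{and}\qquad V([K],\hat{\mathbf s})=K .
$$

Here the bias shifts all outcomes equally. Contrasts among outcomes reveal that the effects differ, so most effects must be nonzero. The contrasts do not reveal on which side of zero the effects lie.

### 3.2 Plausible sign patterns

Fix $\Gamma$ and a cutoff $c\ge0$. Define
$$
\begin{aligned}
\mathcal S_c&=\{\mathbf a\in\{\pm1\}^K:\ \text{some }\varrho\in\mathcal P_\Gamma\text{ has } a_kz_k(\varrho)\ge-c\text{ for all }k\},\\
\mathcal N_c&=\{\mathcal J\subseteq[K]:\ \text{some }\varrho\in\mathcal P_\Gamma\text{ has }|z_k(\varrho)|\le c\text{ for all }k\in\mathcal J\}.
\end{aligned}
$$
The first collection holds the plausible sign patterns. The second holds the sets of outcomes that hidden bias can explain away together.

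Let $v_c(\mathcal R)$ be the size of the largest member of $\mathcal N_c$ contained in $\mathcal R$. Its directional counterpart is
$$
v_c(\mathcal R,\mathbf s)=\max_{\mathbf a\in\mathcal S_c}\#\{k\in\mathcal R:a_k\ne s_k\}
=\max_{\varrho\in\mathcal P_\Gamma}\#\{k\in\mathcal R:s_kz_k(\varrho)\le c\}.\tag{2}
$$
Let $\mathcal E_c$ be the event that $sz_k(\varrho_0)\le c$ for every true $H_k^s$. If $\varrho_0\in\mathcal P_\Gamma$, then (2) shows that on $\mathcal E_c$,
$$
V(\mathcal R,\mathbf s)\le v_c(\mathcal R,\mathbf s)\qquad\text{for all }\mathcal R\text{ and all }\mathbf s .
$$
Both the subset and the directions may therefore be chosen after seeing the data.

**Proposition 2 (Simultaneous validity).** *Suppose that $\varrho_0\in\mathcal P_\Gamma$ and that $q_{ik}=\sum_{j\in\mathcal M_b}\psi_{bk}(R_{ik}-R_{jk})$ for $i\in\mathcal M_b$, where the $\psi_{bk}$ are fixed, odd and nondecreasing. Suppose that, for each $k$,*
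$$
L_k=\sigma_{k,\varrho_0}^{-3}\sum_b\sum_{i\in\mathcal M_b}\varrho_{0i}\Big|q_{ik}-\sum_{j\in\mathcal M_b}\varrho_{0j}q_{jk}\Big|^3\ \xrightarrow{\ p\ }\ 0 .
$$

*(a) Then $\mathbb P(\mathcal E_{c_K})\ge1-\alpha-o(1)$.*

*(b) If also $\mathbb P\{sz_k(\varrho_0)>0\}\to0$ whenever $H_k^s$ is true and $H_k$ is false, then $\mathbb P(\mathcal E_{c_h})\ge1-\alpha-o(1)$.*

These scores include mean differences, the Mantel–Haenszel statistic, and M-statistics with a fixed scale. The extra condition in (b) says that nonzero effects could be signed consistently if the bias were known.

### 3.3 The FDP bound as a VC dimension

Write $\mathcal S_c|_{\mathcal R}$ for the restrictions to $\mathcal R$ of the patterns in $\mathcal S_c$. A set $\mathcal J$ is *shattered* if $\mathcal S_c|_{\mathcal J}$ contains all $2^{|\mathcal J|}$ patterns. The VC dimension of $\mathcal S_c|_{\mathcal R}$ is the size of the largest shattered subset of $\mathcal R$.

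**Theorem 1 (Sign patterns and false discoveries).** *For every data set, $\Gamma\ge1$, $c\ge0$ and $\mathcal R\subseteq[K]$:*

*(a) $\big|\mathcal S_c|_{\mathcal R}\big|=\#\{\mathcal J\in\mathcal N_c:\mathcal J\subseteq\mathcal R\}$.*

*(b) A set is shattered if and only if it belongs to $\mathcal N_c$. Hence $v_c(\mathcal R)=\operatorname{VC}(\mathcal S_c|_{\mathcal R})$.*

*(c) $v_\Gamma^*(\mathcal R)\le v_{c_h}(\mathcal R)\le h$. In particular,*
$$
v_\Gamma^*([K])=\operatorname{VC}(\mathcal S_{c_h}).
$$

Parts (a) and (b) carry the known properties of lopsided sets over to the overlapping acceptance regions of one-sided tests. They show that the unsigned analysis determines *how many* sign patterns remain plausible, although it does not determine which.

In Section 1.1, $\mathcal N_{c_h}=\{\emptyset,\{1\},\{2\}\}$, so exactly three patterns are plausible. The excluded pattern is $(-,+)$. The supported conclusion is that the treatment raises the first outcome or lowers the second.

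An outcome with $\{k\}\notin\mathcal N_c$ has its observed sign in every plausible pattern. The difficulty is thus confined to outcomes that hidden bias can explain individually.

In large samples the cutoff is immaterial, and the identity in (c) extends to all subsets.

**Proposition 3.** *Consider i.i.d. pairs with $\mathbb E(Q_bQ_b^\top)$ finite and nonsingular. For all but finitely many $\Gamma$, the following hold eventually, for all $\mathcal R$ and all $c\in[0,c_K]$.*

*(a) The retained sets are exactly the members of $\mathcal N_c$, and $v_\Gamma^*(\mathcal R)=\operatorname{VC}(\mathcal S_c|_{\mathcal R})$.*

*(b) If the coordinates of $Q_b$ are independent with nonzero means, then $v_c(\mathcal R,\hat{\mathbf s})=v^*_\Gamma(\mathcal R)$.*

Part (b) shows that the failure in Proposition 1 is due to dependence among the outcomes.

## 4 Directional discoveries and the threshold at one half

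### 4.1 A guarantee for every data set

Since the observed directions may fail, we allow the investigator to choose the best list of calls. The number of true calls that can then be certified is
$$
g_c(\mathcal R)=\max_{\mathbf s}\{|\mathcal R|-v_c(\mathcal R,\mathbf s)\}.
$$
Let $\binom m{\le v}=\sum_{j\le v}\binom mj$, and let $\operatorname{Ent}$ be the binary entropy in bits, restricted to $[0,1/2]$.

**Theorem 2 (Guaranteed directional discoveries).** *Let $m=|\mathcal R|\ge1$, $v=v_c(\mathcal R)$ and $g=g_c(\mathcal R)$. Then*
$$
g\ge\Big\lfloor\frac m{v+1}\Big\rfloor\qquad\text{and}\qquad\binom m{\le v}\binom m{\le g}\ge2^m .
$$
*In particular:*

- *if $v<m$, then $g\ge1$;*
- *if $v<\lfloor m/2\rfloor$, then $g\ge2$;*
- *if $v\le\delta m$ with $\delta<1/2$, then $g\ge m\operatorname{Ent}^{-1}\{1-\operatorname{Ent}(\delta)\}$.*

*For $\mathcal R=[K]$ and $c=c_h$, these statements hold with $v=v^*_\Gamma([K])$.*

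### 4.2 The threshold is exact

We now show that no method can improve on the threshold in Theorem 2. A $(\Gamma,v)$-*family* is a finite collection of models for i.i.d. pairs with the following properties.

1. Every member satisfies Rosenbaum's model at $\Gamma$.
2. All members give the observed data the same distribution.
3. Every member has a *pattern* $\mathbf a\in\{\pm1\}^K$: each individual effect on outcome $k$ is zero or has sign $a_k$, and the mean effect is nonzero.
4. With mean-difference scores, eventually $v_\Gamma^*([K])\le v_{c_K}([K])\le v$.

**Theorem 3 (Limits on directional discoveries).** *Let $\Gamma>1$ and $K\ge2$.*

*(a) There is a $(\Gamma,\lfloor K/2\rfloor)$-family such that, for every list $\mathbf s$, some member makes at most one of the $K$ calls true. In this family, eventually $g_c([K])\le1$ for all $c\ge0$.*

*(b) For each integer $1\le v\le K/2$ there is a $(\Gamma,v)$-family such that, for every $\mathbf s$, some member makes at most $\lceil K/2\rceil-v+1$ calls true.*

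*(c) There is a $(\Gamma,1)$-family consisting of two members with opposite patterns.*

In case (a), the closed sensitivity analysis certifies with probability tending to one that at least half of the outcomes are affected. Yet for every $\mathbf s$, any asymptotically level-$\alpha$ test of "at most one of these calls is true" has limiting power at most $\alpha$. This follows because the data have the same distribution under a member for which that hypothesis holds.

One can still guess, and a list of coin flips is right on about half of the affected outcomes. Part (c) shows that guessing may be the best one can do even when $K-1$ outcomes are certified to be affected. Every rule for choosing $\mathbf s$ makes at most $K/2$ true calls in expectation under one of the two members.

The value $\lfloor m/2\rfloor$ is the tolerance used in the childhood abuse study of Lin and Fogarty (2025). For their main subset of four outcomes, individual rejections establish two effects up to $\Gamma=1.42$, and the joint analysis extends this to $1.46$. In the added range, the reported bound alone does not establish two directions. Those data may support more, which can be checked by evaluating (2).

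Theorem 3 rests on two constructions. Call a finite nonempty set $X\subset(\mathbb R\setminus\{0\})^K$ *$v$-limited* if no point of its convex hull has more than $v$ zero coordinates.

**Proposition 4.** *For every $K\ge1$ there is a $\lfloor K/2\rfloor$-limited set $X$ such that every vector in $\{\pm1\}^K$ differs in at most one coordinate from $\operatorname{sign}(x)$ for some $x\in X$.*

**Proposition 5.** *For every $\Gamma>1$ and every $v$-limited set $X$, there is a $(\Gamma,v)$-family whose patterns are $\operatorname{sign}(x)$, $x\in X$. Eventually all these patterns belong to $\mathcal S_0$.*

For subspaces, coming within one sign change of every orthant is a dual form of McMullen's problem on projective transformations. Larman's (1972) conjecture corresponds to a subspace of dimension about $K/2$. The construction of Ramírez Alfonsín (2001) gives dimension about $3K/5$, and García-Colín and Larman (2015) reach about $K/2$ by allowing two sign changes. Our proof adapts their staircase pattern. By using general convex sets, it reaches the exact threshold with one sign change. It does not settle the problem for subspaces.

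## 5 Recovering directions through a follow-up study

Theorem 1 suggests that a small amount of outside information should resolve most directions. Suppose that a follow-up study, such as a trial, can examine $n$ of the outcomes. We idealize it as revealing, for each examined $k$, which of $H_k^+$ and $H_k^-$ hold. Let
$$
G_k=\{\varrho\in\mathcal P_\Gamma:\ sz_k(\varrho)\le c\text{ for each true }H_k^s\}.
$$

> **Algorithm 1: Calling directions after a follow-up study**
>
> 1. Draw $\mathcal T$ uniformly from the $n$-element subsets of $\mathcal R$, and examine these outcomes.
> 2. Let $\hat\varrho_{\mathcal T}$ minimize $\|\varrho\|_2^2$ over $\mathcal P_\Gamma\cap\bigcap_{k\in\mathcal T}G_k$.
> 3. For each $k\in\mathcal R\setminus\mathcal T$, call $s_k^{\mathcal T}=\operatorname{sign}z_k(\hat\varrho_{\mathcal T})$.

Step 2 finds the configuration closest to uniform that is consistent with the follow-up. It is a convex program with no integer variables.

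**Theorem 4 (Size of the follow-up study).**

*(a) Suppose that $\varrho_0\in\mathcal P_\Gamma$ and $\mathcal E_c$ holds. For every $\mathcal R$ and $0\le n<|\mathcal R|$, Algorithm 1 is well defined and*
$$
\mathbb E_{\mathcal T}\left\{\frac{V(\mathcal R\setminus\mathcal T,\mathbf s^{\mathcal T})}{|\mathcal R|-n}\right\}\le\frac{v_c(\mathcal R)}{n+1}.
$$
*For $\mathcal R=[K]$ and $c=c_h$, the right side is $v^*_\Gamma([K])/(n+1)$.*

*(b) Let $\Gamma>1$, $v\ge1$ and $n\ge2v$, and let $K$ be a multiple of $2n$. There is a $(\Gamma,v)$-family with the following property. Any rule that examines at most $n$ outcomes, even adaptively, and calls the rest makes at least $Kv/(4n)-o(1)$ false calls in expectation under some member.*

The rate $v/(n+1)$ is familiar from prediction in VC classes (Haussler et al., 1994). Our proof of (a) uses the double counting of Gärtner and Welzl (2001), with the FDP bound controlling the number of binding constraints. Part (b) combines Proposition 5 with a standard lower bound argument from learning theory (Ehrenfeucht et al., 1989).

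Taking $n=K-1$ gives the FDP bound a direct directional meaning. It bounds the fraction of outcomes that are called wrongly when each is called with knowledge of the others. For smaller $n$, examining $10v$ outcomes keeps the expected error proportion below 10%, however large $K$ may be.

## 6 Discussion

Under hidden bias, an FDP bound measures the dimension of the remaining uncertainty about directions. It does not justify describing the discoveries by their observed signs. A claim that a treatment harms some fraction of a set of outcomes should be assessed with the directional bound (2).

Theorems 1, 2 and 4(a) use little of Rosenbaum's model. They need only that the configurations form a compact convex set, on which the deviates are continuous and the one-sided acceptance regions are convex.

Several questions remain. For a large number of outcomes and an FDP bound $\delta\in(0,1/2)$, the fraction of true calls that can always be certified lies between $\operatorname{Ent}^{-1}\{1-\operatorname{Ent}(\delta)\}$ and $1/2-\delta$. We have not found its exact value. The construction in Proposition 4 uses widely separated scales, and typical data may support many more directions. We have not studied this empirically. It would also be useful to allow for error in the follow-up study.

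# Supplementary Material

## A Additional derivations

For pairs, let $\lambda_b$ be the probability that $\varrho$ assigns to the unit that served as control. Each $\lambda_b$ ranges freely over $[1/(1+\Gamma),\Gamma/(1+\Gamma)]$, and
$$
t-\mu_\varrho=2\sum_b\lambda_bQ_b,\qquad \sigma^2_{k,\varrho}\le\sum_bQ_{bk}^2 .\tag{3}
$$
Put $\ell_\Gamma(x)=\min(x,\Gamma x)$. For every $w\in\mathbb R^K$,
$$
\min_{\varrho\in\mathcal P_\Gamma}w^\top(t-\mu_\varrho)=\frac2{1+\Gamma}\sum_b\ell_\Gamma(w^\top Q_b).\tag{4}
$$
The following is the usual design sensitivity calculation for a contrast, with the signs recorded.

**Lemma 1.** *For i.i.d. pairs with $\mathbb E\|Q_b\|^2<\infty$, suppose that $\mathbb E\,\ell_\Gamma(w^\top Q_b)>0$. Then, almost surely,*
$$
\min_{\varrho\in\mathcal P_\Gamma}\ \max_{k:w_k\ne0}\operatorname{sign}(w_k)z_k(\varrho)\longrightarrow\infty .
$$
*In particular, eventually no member of $\mathcal N_{c_K}$ contains the support of $w$.*

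*Proof.* By the strong law, (4) grows linearly in $B$. Also
$$
w^\top(t-\mu_\varrho)=\sum_k|w_k|\,\sigma_{k,\varrho}\operatorname{sign}(w_k)z_k(\varrho),
$$
and (3) gives $\sigma_{k,\varrho}=O(\sqrt B)$ uniformly in $\varrho$. ∎

**The example of Section 1.1.** Taking $\lambda_b=1/3$ on the first type of pair and $2/3$ on the others gives $z_1=0$. Taking $5/11$ and $6/11$ gives $z_2=0$. So both singletons are retained at $\Gamma=2$.

With $w=(1,-1)$, (4) gives $\sigma_{1,\varrho}z_1-\sigma_{2,\varrho}z_2\ge800/3$ for every $\varrho$. By (3), $\sigma_{1,\varrho}+\sigma_{2,\varrho}\le\sqrt{1800}+\sqrt{2200}<90$. Hence $\max(z_1,-z_2)>2.9>c_2\approx2.24$. This rejects $\{1,2\}$ and excludes the pattern $(-,+)$.

## B Proofs of results in Section 3

### B.1 Proof of Proposition 1

Let
$$
\beta=\sqrt\eta\,\frac{\Gamma_0-1}{\Gamma_0+1}\,\mathbb E|f_1-f_2|>0,\qquad\tau_k=-\frac{\beta k}{K+1}.
$$
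Then $\mathbb ED_{bk}=\beta+\tau_k>0>\tau_k$. Eventually every observed direction is positive, and every such call is false.

Let $|\mathcal J|=j>\epsilon K$, and let $\bar\tau$ be the mean of $\tau_k$ over $\mathcal J$. Put $w_k=\tau_k-\bar\tau$ on $\mathcal J$ and $w_k=0$ elsewhere. Distinct integers have the least spread when they are consecutive, so
$$
\|w\|^2\ge\frac{\beta^2(j^3-j)}{12(K+1)^2}.
$$
For large $K$ this exceeds $2\Gamma^2$ for every such $\mathcal J$.

The entries of $w$ sum to zero, and assignment is independent of the $\xi_{ik}$. Thus $w^\top D_b/\|w\|$ is normal with mean $\|w\|$ and variance $2(1-\eta)$. Since $\ell_\Gamma$ is $\Gamma$-Lipschitz,
$$
\mathbb E\,\ell_\Gamma(w^\top D_b/\|w\|)\ge\|w\|-\Gamma\sqrt2>0 .
$$
Every retained set belongs to $\mathcal N_{c_K}$. By Lemma 1, eventually no such $\mathcal J$ is retained. ∎

### B.2 Proof of Proposition 2

We first show that, for a true $H_k^s$ and fixed $c$,
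$$
\mathbb P\{sz_k(\varrho_0)\ge c\}\le1-\Phi(c)+o(1).\tag{5}
$$
The comparison used here is standard for bounded null hypotheses (Caughey et al., 2023). Negating the outcome if necessary, take $s=+1$. Let $Z^*$ be an independent copy of $Z$, and let $q_k^0$ be the scores computed from the control potential outcomes. Define
$$
p=\mathbb P\{(Z^*-Z)^\top q_k\ge0\mid Z\},\qquad p^0=\mathbb P\{(Z^*-Z)^\top q_k^0\ge0\mid Z\}.
$$
Since $q^0_k$ is fixed, $\mathbb P(p^0\le x)\le x$ for all $x\ge0$.

In a set with treated unit $i$, we have $R_{ik}\le r_{Cik}$ and $R_{jk}=r_{Cjk}$ for $j\ne i$. Hence $q_{ik}\le q^0_{ik}$ and $q_{jk}\ge q^0_{jk}$, which gives $p\ge p^0$.

Conditionally on $Z$, the Berry–Esseen inequality gives $|p-1+\Phi(z_k(\varrho_0))|\le C_0L_k$ for a universal constant $C_0$. For every $\epsilon>0$ it follows that
$$
\mathbb P\{z_k(\varrho_0)\ge c\}\le1-\Phi(c)+C_0\epsilon+\mathbb P(L_k>\epsilon).
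$$
This proves (5). Part (a) follows from a union bound over at most $2K$ hypotheses.

For (b), let $\mathcal H_0=\{k:H_k\text{ is true}\}$. By (5), with probability at least $1-\alpha-o(1)$ we have $|z_k(\varrho_0)|<c_{|\mathcal H_0|}$ for all $k\in\mathcal H_0$. On this event $\mathcal H_0$ is retained, so $c_h\ge c_{|\mathcal H_0|}$, and the inequalities defining $\mathcal E_{c_h}$ hold on $\mathcal H_0$. The remaining inequalities hold with probability tending to one, by assumption and because $c_h\ge0$. ∎

### B.3 Proof of Theorem 1

Define
$$
A_k^\pm=\{\varrho\in\mathcal P_\Gamma:\ \pm(t_k-\mu_{k,\varrho})+c\,\sigma_{k,\varrho}\ge0\},\qquad A_k^0=A_k^+\cap A_k^- .
$$
The mean is linear in $\varrho$. The variance is concave and positive, so its square root is concave. Hence these sets are closed and convex. Moreover $A_k^+\cup A_k^-=\mathcal P_\Gamma$ and $A_k^0=\{\varrho\in\mathcal P_\Gamma:|z_k(\varrho)|\le c\}$.

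Let $\chi(U)$ be the indicator that $U$ is nonempty. For every convex $U\subseteq\mathcal P_\Gamma$,
$$
\chi(U\cap A_k^+)+\chi(U\cap A_k^-)=\chi(U)+\chi(U\cap A_k^0).\tag{6}
$$
This is immediate unless $U$ meets both $A_k^+$ and $A_k^-$. In that case $U$ contains a segment joining them. The segment is connected and covered by the two closed sets, so it meets their intersection.

Apply (6) to each $k\in\mathcal R$ in turn, taking $U$ to be the intersection of the sets for the other coordinates. With an empty intersection read as $\mathcal P_\Gamma$, this gives
$$
\sum_{\mathbf a\in\{\pm1\}^{\mathcal R}}\chi\Big(\bigcap_{k\in\mathcal R}A_k^{a_k}\Big)=\sum_{\mathcal J\subseteq\mathcal R}\chi\Big(\bigcap_{k\in\mathcal J}A_k^0\Big).
$$
The left side counts $\mathcal S_c|_{\mathcal R}$, because a pattern witnessed by $\varrho$ extends outside $\mathcal R$ using the signs of $z_k(\varrho)$. This proves (a).

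By (a), $\mathcal J$ is shattered exactly when all its subsets lie in $\mathcal N_c$. Since $\mathcal N_c$ is closed under taking subsets, (b) follows.

For (c), a retained set has size at most $h$, so it belongs to $\mathcal N_{c_h}$. This gives the first inequality. A member $\mathcal J$ of $\mathcal N_{c_h}$ with $|\mathcal J|>h$ would be retained, because $c_h<c_{|\mathcal J|}$. That contradicts the definition of $h$ and gives the second inequality. ∎

### B.4 Proof of Proposition 3

For nonempty $\mathcal J$, let $m_{\mathcal J}(\Gamma)$ be the maximum of $\mathbb E\,\ell_\Gamma(w^\top Q_b)$ over unit vectors $w$ supported in $\mathcal J$. Suppose that $m_{\mathcal J}(\Gamma)\le0$. By nonsingularity, each such $w^\top Q_b$ is then negative with positive probability. Hence $m_{\mathcal J}(\Gamma')<0$ for every $\Gamma'>\Gamma$. Each $m_{\mathcal J}$ therefore has at most one zero, and we exclude these values of $\Gamma$.

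If $m_{\mathcal J}(\Gamma)>0$, Lemma 1 shows that eventually $\mathcal J\notin\mathcal N_{c_K}$.

If $m_{\mathcal J}(\Gamma)<0$, the uniform strong law on the unit sphere shows that eventually (4) is negative for every unit $w$ supported in $\mathcal J$. The origin then cannot be separated from the compact convex set $\{(t-\mu_\varrho)_{\mathcal J}:\varrho\in\mathcal P_\Gamma\}$. So it belongs to that set, and $\mathcal J\in\mathcal N_0$.

Thus eventually $\mathcal N_0=\mathcal N_{c_K}$. Both $\mathcal N_c$ and the collection of retained sets lie between these two collections. Theorem 1(b) now gives (a).

For (b), negate outcomes so that every $\mathbb EQ_{bk}>0$. Eventually $\hat{\mathbf s}=(+1,\dots,+1)$. Split $w=w_+-w_-$ into its positive and negative parts. Since $\ell_\Gamma$ is concave and increasing, independence and Jensen's inequality give
$$
\mathbb E\,\ell_\Gamma(w^\top Q_b)\le\mathbb E\,\ell_\Gamma(w_+^\top Q_b-w_-^\top\mathbb EQ_b)\le\mathbb E\,\ell_\Gamma(w_+^\top Q_b).
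$$
If $m_{\mathcal J}(\Gamma)>0$, Lemma 1 therefore applies with a nonnegative $w$. Eventually no $\varrho$ has $z_k(\varrho)\le c_K$ for all $k\in\mathcal J$.

It follows that eventually $\{k:z_k(\varrho)\le c\}\in\mathcal N_0$ for every $\varrho$, so $v_c(\mathcal R,\hat{\mathbf s})\le v_c(\mathcal R)$. The reverse inequality follows from (2), and (a) completes the proof. ∎

## C Proofs of results in Section 4

### C.1 Proof of Theorem 2

By (2),
$$
g=\max_{\mathbf s}\min_{\mathbf a\in\mathcal S_c}\#\{k\in\mathcal R:a_k=s_k\}.\tag{7}
$$
Choose $\lfloor m/(v+1)\rfloor$ disjoint subsets of $\mathcal R$, each of size $v+1$. By Theorem 1(b), some pattern is missing on each subset. Let $\mathbf s$ be the negative of the missing pattern there. Every $\mathbf a\in\mathcal S_c$ agrees with $\mathbf s$ somewhere in each subset, which proves the first inequality.

By (7), every $-\mathbf s\in\{\pm1\}^{\mathcal R}$ is within Hamming distance $g$ of $\mathcal S_c|_{\mathcal R}$. By Theorem 1(a), that set has at most $\binom m{\le v}$ elements. Counting the points in these Hamming balls proves the second inequality.

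The entropy bound is immediate if $g\ge m/2$. Otherwise it follows from $\binom m{\le xm}\le2^{m\operatorname{Ent}(x)}$ for $x\le1/2$. The last assertion follows from Theorem 1(c). ∎

### C.2 Proof of Proposition 4

*Step 1: a family of sign patterns.* Let $\gamma(e)=+1$ for $e\le0$ and $\gamma(e)=-1$ for $e>0$. For a sign sequence $\mathbf a$, define a walk by
$$
e_0=0,\qquad e_j=e_{j-1}+\gamma(e_{j-1})a_j .
$$
Think of $\gamma(e_{j-1})$ as a guess for $a_j$, and call a wrong guess a *miss*. After $j$ steps with $i$ misses, $e_j=j-2i$. So $\mathbf a\in\{\pm1\}^K$ has at most $\lfloor K/2\rfloor$ misses exactly when $e_K\ge0$.

Suppose that $e_K<0$. Let $j$ be the last index with $e_{j-1}=0$, so that $e_j=-1$ and $e_l<0$ for all $l\ge j$. Change the sign of $a_j$ alone. The new walk has $e'_j=1$. Since $\gamma(-e)=-\gamma(e)$ for $e\ne0$, induction gives $e'_l=-e_l$ for all $l\ge j$, and so $e'_K>0$.

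Every sign vector is therefore within one change of a vector with at most $\lfloor K/2\rfloor$ misses.

*Step 2: a convex realization.* For $j=0,\dots,K$ we construct compact convex sets $C_{j,0}\subseteq\dots\subseteq C_{j,K}$ in $\mathbb R^j$ such that:

- (i) no point of $C_{j,i}$ has more than $i$ zero coordinates;
- (ii) every $\mathbf a\in\{\pm1\}^j$ with at most $i$ misses is the sign vector of a point of $C_{j,i}$ with no zero coordinate.

For $j=0$, take each set to be the one-point space $\mathbb R^0$. Given the sets for $j-1$, write $C_i=C_{j-1,i}$. Let $\gamma_i=\gamma(j-1-2i)$, which is the guess for $a_j$ after exactly $i$ misses. For constants $1=M_0<M_1<\dots<M_K$ chosen below, put $C_{j,0}=C_0\times\{\gamma_0M_0\}$ and
$$
C_{j,i}=\operatorname{conv}\Big\{\big(C_{i-1}\times[-M_{i-1},M_{i-1}]\big)\cup\big(C_i\times\{\gamma_iM_i\}\big)\Big\},\qquad i\ge1 .
$$
These sets are nested, because $C_{j,i}\subseteq C_i\times[-M_i,M_i]\subseteq C_{j,i+1}$. Both properties are clear for $i=0$, so let $i\ge1$.

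For (ii), either the first $j-1$ entries of $\mathbf a$ contain at most $i-1$ misses, or they contain exactly $i$ and $a_j=\gamma_i$. The two pieces of the union supply the required point in these two cases.

For (i), write a point of $C_{j,i}$ as
$$
(x,y)=(1-\lambda)(x',y')+\lambda(x'',\gamma_iM_i),
$$
with $x'\in C_{i-1}$, $|y'|\le M_{i-1}$, $x''\in C_i$ and $\lambda\in[0,1]$. Since $x\in C_i$, property (i) holds if $y\ne0$. If $y=0$, then $\lambda\le M_{i-1}/M_i$, and so
$$
\operatorname{dist}(x,C_{i-1})\le\operatorname{diam}(C_i)\,M_{i-1}/M_i .
$$
The vectors with at most $i-1$ zero coordinates form an open set containing the compact set $C_{i-1}$. Choosing $M_1,M_2,\dots$ successively large enough forces $x$ into this open set. Then $(x,y)$ has at most $i$ zeros, which completes the induction.

Finally, for each pattern with at most $\lfloor K/2\rfloor$ misses, choose a point of $C_{K,\lfloor K/2\rfloor}$ as in (ii). These points form the required set $X$. ∎

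### C.3 Proof of Proposition 5

Write $X=\{x^1,\dots,x^N\}$. Put $x^0=\epsilon x^1$, where $\epsilon>0$ is so small that $\|x^0\|_\infty<\min_{l\ge1,k}|x^l_k|$.

A pair of *type* $(d,d',\pi)$ has one unit with $(r_T,r_C)=(d/2,-d'/2)$ and another with $(r_T,r_C)=(d'/2,-d/2)$. The first is treated with probability $\pi$, and the two units are labelled at random. Both units have effect $(d+d')/2$. The difference $D_b$ equals $d$ with probability $\pi$ and $d'$ otherwise. The observed treated and control outcomes are $D_b/2$ and $-D_b/2$, and the label of the treated unit is uniform and independent of $D_b$. Thus the law of $D_b$ determines the law of the observed pair.

Member $j\in[N]$ draws types with probabilities proportional to the following weights.

| Type | Weight |
|---|---|
| $(x^l,-x^l,\Gamma/(1+\Gamma))$, for each $l\in[N]\setminus\{j\}$ | $\Gamma+1$ |
| $(x^j,-x^j,1/2)$ | $2$ |
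| $(x^j,x^0,1/2)$ | $2(\Gamma-1)$ |

The assignment odds are $1$ or $\Gamma$, which gives property 1. Under every member, the law of $D_b$ is proportional to
$$
\sum_{l=1}^N(\Gamma\delta_{x^l}+\delta_{-x^l})+(\Gamma-1)\delta_{x^0},
$$
which gives property 2. Only the last type has a nonzero effect. That effect is $(x^j+x^0)/2$, which has the signs of $x^j$. This gives property 3.

Let $|\mathcal J|=v+1$. The projection of $\operatorname{conv}X$ onto the coordinates in $\mathcal J$ misses the origin. By separation, some $w$ supported in $\mathcal J$ has $w^\top x^l>0$ for all $l\in[N]$, and hence also for $l=0$. For each $l\in[N]$,
$$
\Gamma\ell_\Gamma(w^\top x^l)+\ell_\Gamma(-w^\top x^l)=0 .
$$
So $\mathbb E\,\ell_\Gamma(w^\top D_b)$ is a positive multiple of $(\Gamma-1)w^\top x^0>0$. Lemma 1 gives property 4.

By (3), a pair of type $(d,d',\pi)$ contributes $2\pi(1-\pi)(d+d')$ in expectation to $t-\mu_{\varrho_0}$. Under member $j$, $(t-\mu_{\varrho_0})/B$ therefore converges almost surely to a positive multiple of $x^j+x^0$. Hence eventually $\operatorname{sign}(x^j)\in\mathcal S_0$. This statement concerns only the observed data, so it holds under every member. ∎

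### C.4 Proof of Theorem 3

Under a member with pattern $\mathbf a$, the call $s_k$ can be true only if $s_k=a_k$.

For (a), apply Proposition 5 to the set $X_K$ from Proposition 4. For each $\mathbf s$, some pattern is within one change of $-\mathbf s$, and so agrees with $\mathbf s$ in at most one place. All the patterns eventually lie in $\mathcal S_0\subseteq\mathcal S_c$, so (7) gives $g_c([K])\le1$.

For (c), let $Y_n=\{(1,\dots,1),-(1,2,\dots,n)\}$. Along the segment joining these points, coordinate $k$ equals $1-\lambda-\lambda k$. It vanishes only at $\lambda=1/(k+1)$, so $Y_n$ is 1-limited. Apply Proposition 5 to $Y_K$.

For (b), use $X_{2v-1}\times Y_{K-2v+1}$. The factors are $(v-1)$-limited and 1-limited, so the product is $v$-limited. Given $\mathbf s$, we can choose a point of the first factor with at most one agreement. We can choose a point of the second with at most $\lfloor(K-2v+1)/2\rfloor$ agreements. The total is at most $\lceil K/2\rceil-v+1$, and Proposition 5 completes the proof. ∎

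## D Proofs of results in Section 5

### D.1 Proof of Theorem 4(a)

Each $G_k$ is one of $\mathcal P_\Gamma$, $A_k^+$, $A_k^-$ and $A_k^0$. It is therefore compact and convex, and on $\mathcal E_c$ it contains $\varrho_0$. All the minimizers thus exist and are unique.

Fix $\mathcal U\subseteq\mathcal R$ with $|\mathcal U|=n+1$, and let $k\in\mathcal U$ satisfy $|z_k(\hat\varrho_{\mathcal U})|>c$. Each inequality defining $G_k$ holds at $\hat\varrho_{\mathcal U}$, and it must hold strictly. So $\hat\varrho_{\mathcal U}$ remains a local minimizer when $G_k$ is dropped. By convexity and uniqueness, $\hat\varrho_{\mathcal U\setminus\{k\}}=\hat\varrho_{\mathcal U}$.

The call $s$ made for $k$ from $\mathcal T=\mathcal U\setminus\{k\}$ then satisfies $sz_k(\hat\varrho_{\mathcal U})>c$. Since $\hat\varrho_{\mathcal U}\in G_k$, the hypothesis $H_k^s$ is false and the call is true.

Thus the call for $k$ from $\mathcal U\setminus\{k\}$ can be false only if $|z_k(\hat\varrho_{\mathcal U})|\le c$. These indices form a member of $\mathcal N_c$ contained in $\mathcal R$, so there are at most $v_c(\mathcal R)$ of them. With $m=|\mathcal R|$, summing over $\mathcal U$ gives
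$$
\sum_{|\mathcal T|=n}V(\mathcal R\setminus\mathcal T,\mathbf s^{\mathcal T})\le v_c(\mathcal R)\binom m{n+1}.
$$
Dividing by $(m-n)\binom mn$ proves the bound. Theorem 1(c) gives the last assertion. ∎

### D.2 Proof of Theorem 4(b)

Write $K=2nL$. Index the outcomes by $(a,l)\in[2n]\times[L]$, and call $a$ the group. Choose $v/(v+1)<\theta_1<\dots<\theta_L<1$. For each $v$-element subset $A$ of $[2n]$, put
$$
x^A_{a,l}=\theta_l-\mathbf 1\{a\in A\}.
$$
A convex combination of these vectors has coordinates $\theta_l-y_a$, where $y_a\ge0$ and $\sum_ay_a=v$. At most $v$ of the $y_a$ exceed $v/(v+1)$, and each produces at most one zero. The set is therefore $v$-limited, and Proposition 5 supplies a $(\Gamma,v)$-family indexed by $A$.

Draw $A$ uniformly. By property 2, it is independent of the observed data. Condition on the data and on any randomness used by the rule. With probability tending to one, some pair has $D_b=x^0$. Such a pair is necessarily of the affected type. On this event a call is true exactly when it matches $\operatorname{sign}(x^A)$, and examining $(a,l)$ reveals only whether $a\in A$.

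After the rule finishes, reveal further groups until exactly $n$ are known. At every stage, the unrevealed part of $A$ is uniformly distributed among the unrevealed groups. The final number $W$ of unrevealed elements of $A$ is therefore hypergeometric with mean $v/2$.

Each of the $nL$ outcomes in the unrevealed groups has negative sign with conditional probability $W/n\le1/2$. Either call for it is false with conditional probability at least $W/n$. The expected number of false calls, averaged over $A$, is thus at least
$$
L\,\mathbb EW-o(1)=\frac{Kv}{4n}-o(1).
$$
Some member attains at least this average. ∎
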